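\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{times}
\usepackage[authoryear]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator\Hy{\mathcal{H}}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\Pow{Pow}
\DeclareMathOperator\pr{P}

\begin{document}

\title{A short proof of the optimality of equal group sizes\\ for the Wilcoxon-Mann-Whitney-test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two groups are compared, a fixed number $N$ of subjects has to be divided into samples of sizes $m$ and $n$. B\"urkner, Doebler, and Holling proved that $m = n$ maximizes the normal approximation to the power of the Wilcoxon-Mann-Whitney-test if the two distributions are continuous, symmetric, and differ by a shift. We give a simpler proof. Reflecting one group turns the data into a single i.i.d.\ sample, in which every comparison shares a subject with exactly $N-2$ others, whatever the design. This count handles the null hypothesis and the alternative at once. The proof needs no densities, no previously known variance formula, and no asymptotic expansion, and it covers the one-sided and the two-sided test.
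\end{abstract}

\section{Introduction}

Planning a study with two independent groups includes deciding how many subjects each group receives. For the t-test with unequal variances, the more variable group should be the larger one \citep{dette2004}. For the rank test of \citet{wilcoxon1945} and \citet{mann1947}, the sample size formula of \citet{noether1987} favors equal groups. That formula, however, replaces the variance of the statistic under the alternative by its variance under the null hypothesis, and the ratio of these two variances may itself depend on the allocation.

\citet[Theorem 2]{buerkner2017} showed that equal groups remain optimal with the correct variance, provided that the distributions are symmetric and shifted. Their proof takes from \citet{lehmann2006} the general variance formula for the statistic, which contains two integrals with different weights. It shows by a substitution in the densities that the integrals agree, and then divides by the null variance of \citet{mann1947}. The other proof known to us is due to \citet{happ2019}, who minimize the sample size needed for a given power. They use an asymptotic equivalence theorem to split the limiting variance into two components, and these agree when the distributions are mirror images of each other. Both arguments thus derive or quote a formula for arbitrary distributions first and apply the symmetry afterwards.

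In the present paper, the symmetry is applied to the observations before any moment is taken. Only one kind of covariance then arises, and its value is never needed. The general variance formula, the integral identity, and the separate formula for the null variance all drop out. The ingredients are classical. The reflection is the symmetry behind Lemma 1\,(iii) of \citet{buerkner2017} and behind the mirror condition of \citet{happ2019}. It leads to the kernel of the signed rank statistic, and counting overlapping pairs is the usual way to find the variance of a complete or incomplete U-statistic \citep{hoeffding1948, blom1976}. The resulting variance is not new either (see also \citealp{johnson1975}, for bounds on it in this model). Our contribution is the shorter route to the theorem.

We use the following notation. The observations $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ are independent copies of independent random variables $X$ and $Y$ with continuous distribution functions $F$ and $G$. The total $N = m+n \geq 3$ is fixed, and a \emph{design} is the proportion $\omega = m/N$. The hypotheses are
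\begin{equation}
 \Hy_0: G(x) = F(x) \qquad \text{and} \qquad \Hy_1: G(x) = F(x+a) \text{ for some } a \neq 0.
\end{equation}
A distribution is called \emph{symmetric} if it is invariant under reflection in some point, its center. An \emph{optimal design} $\omega^*$ maximizes the power, as specified in the next section, for given $N$, $F$, $G$, and level $\alpha \in (0,1)$.

\section{Wilcoxon-Mann-Whitney-test}

The test, denoted by $T_U$, is based on
\begin{equation}
 U_{mn} := \sum_{i=1}^m \sum_{j=1}^n \mathbf{1}\{X_i \geq Y_j\},
\end{equation}
whose mean is $mnp$ with $p := \pr(X \geq Y)$. Let $\E_0$ and $\Var_0$ refer to $\Hy_0$, let $z_q$ be the standard normal $q$ quantile, and put
\begin{equation}
\label{S}
 S := \frac{U_{mn} - \E_0(U_{mn})}{\sqrt{\Var_0(U_{mn})}}.
\end{equation}
The denominator is positive, because all orderings of the observations are equally likely under $\Hy_0$. The two-sided test rejects if $|S| > z_{1-\alpha/2}$. The one-sided test is taken in the direction of the shift, so it rejects if $S > z_{1-\alpha}$ for $a > 0$ and if $-S > z_{1-\alpha}$ for $a < 0$.

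\citet{buerkner2017} assume $N$ to be so large that $U_{mn}$ may be treated as normal for all $\omega \in [\varepsilon, 1-\varepsilon]$ (cf.\ \citealp{lehmann1951}). Their power function $\Pow_N(\omega)$, which we adopt, is therefore the probability of rejection when $U_{mn}$ is replaced by a normal variable with the same exact mean and variance. These moments are polynomials in $m$ and $n$, and for non-integer $\omega N$ they are evaluated at $m = \omega N$ and $n = (1-\omega)N$. A normal variable with variance zero is understood to be a constant.

We record two elementary facts, which are used without comment in the original proof.

\begin{lemma}
\label{facts}
\begin{enumerate}[(i)]
\item If $F$ is continuous and $G(x) = F(x+a)$, then $p - 1/2$ has the sign of $a$. In particular, $p = 1/2$ for $a = 0$.
\item Let $W$ be normal with mean $t \geq 0$ and fixed variance $s^2$. Then $\pr(W > b)$ for $b \in \mathbb{R}$ and $\pr(|W| > b)$ for $b > 0$ are nondecreasing in $t$, and strictly increasing if $s > 0$.
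\end{enumerate}
\end{lemma}
Both statements are verified in Appendix A.

\subsection{Optimal design of $T_U$ for symmetric shifted distributions}

\begin{theorem}[\citealp{buerkner2017}]
\label{main}
Let $F$ and $G$ be symmetric and continuous with $G(x) = F(x+a)$ and $a \neq 0$. For the one-sided and the two-sided test, $\Pow_N(\omega)$ is a nondecreasing function of $\omega(1-\omega)$, and it is strictly increasing unless $U_{mn}$ is almost surely constant. Hence $\omega^* = 0.5$ is optimal in $[\varepsilon, 1-\varepsilon]$ for every $\varepsilon \in (0, 0.5)$.
\end{theorem}

\begin{proof}
For the moment, allow $a = 0$ as well. Let $c$ be the midpoint between the centers of $F$ and $G$. By symmetry, $X - c$ and $c - Y$ have the same distribution, namely $F$ moved to the center $a/2$. Thus
\[
 (Z_1,\dots,Z_N) := (X_1 - c, \dots, X_m - c,\; c - Y_1, \dots, c - Y_n)
\]
is an i.i.d.\ sample whose distribution does not depend on the design, and
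\[
 U_{mn} = \sum_{k \leq m < l} h_{kl}, \qquad \text{where } h_{kl} = h_{lk} := \mathbf{1}\{Z_k + Z_l \geq 0\}.
\]
Fix one of the $mn$ summands $h_{kl}$. Each of the other $N-2$ subjects, whichever group it is in, is compared with exactly one of $k$ and $l$. So $N-2$ summands have covariance $\Cov(h_{12}, h_{13})$ with $h_{kl}$, and the remaining ones are independent of it. Therefore
\begin{equation}
\label{var}
 \Var(U_{mn}) = mn\, s_a^2, \qquad \text{where } s_a^2 := \Var(h_{12}) + (N-2)\Cov(h_{12}, h_{13})
\end{equation}
does not depend on the design.

Using (\ref{var}) for both $a$ and $0$, we see that $S$ has the fixed variance $s_a^2/s_0^2$ and the mean $\sqrt{mn}\,(p - 1/2)/s_0$. By Lemma~\ref{facts}\,(i), this mean has the sign of $a$, and its absolute value increases strictly with $mn = \omega(1-\omega)N^2$. The claim follows from Lemma~\ref{facts}\,(ii), applied to the normal approximation of $S$ if $a > 0$ and of $-S$ if $a < 0$.
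\end{proof}

For odd $N$, the theorem shows that the best realizable designs are those with $|m-n| = 1$. The exception to strict monotonicity concerns only completely separated groups. Indeed, $\Cov(h_{12},h_{13}) = \Var(\E(h_{12} \mid Z_1)) \geq 0$ gives $s_a^2 \geq p(1-p)$, so the optimal $\omega^*$ is unique whenever $0 < p < 1$.

The large-sample assumption serves only to link $\Pow_N$ to the true power. If the two differ by at most $\eta$ for all realizable designs in $[\varepsilon, 1-\varepsilon]$, then none of these designs exceeds the most balanced one in true power by more than $2\eta$.

\subsection{Optimal design of $T_U$ for mirrored distributions}

Under the alternative, the derivation of (\ref{var}) used only that $X - c$ and $c - Y$ have the same distribution for some $c$. This is the mirror condition of \citet{happ2019}, and it admits skewed distributions. The null moments are unaffected, since the null distribution of $U_{mn}$ is the same for all continuous $F$ and may be computed with a symmetric one. Hence Theorem~\ref{main} holds, with the same proof, for all continuous mirrored $F$ and $G$ with $p \neq 1/2$, where the sign of $p - 1/2$ takes the role of the sign of $a$. For continuous data, this gives the conclusion of \citet{happ2019} with exact in place of limiting variances.

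The form of the indicator did not matter either. Equation (\ref{var}) holds for every square integrable score $\psi(X_i - Y_j)$, with $h_{kl} = \psi(Z_k + Z_l)$. The choice $\psi(d) = d$ yields $mn$ times the difference of the sample means. This explains why the design enters the rank test and the t-test for equal variances through the same factor $\omega(1-\omega)$, as reflected in the common deficiency formula noted by \citet{buerkner2017}.

\section{Conclusion}

After one group is reflected, a design merely selects which pairs of a single sample are compared. The number of overlaps per comparison is $N-2$ for every design, so the power depends on the design only through the number $mn$ of comparisons. This number is largest for equal groups.

Like the original theorem, the result is a statement about the normal approximation, and this qualification cannot simply be deleted. For $N = 8$ and $\alpha = 0.05$, the non-randomized one-sided test with exact critical values has size $2/70$ for $m = n = 4$ and size $2/56$ for $m = 3$, $n = 5$. By continuity, the unbalanced design has the higher true power against sufficiently small shifts of a normal distribution.

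\section*{Appendix}

\subsection*{A: Proof of Lemma \ref{facts}}

\begin{proof}
$(i)$ The variables $X$ and $Y + a$ are independent with the same continuous distribution $F$. Their difference $D$ is therefore symmetric about zero and has no atoms, so that
\[
 p - \tfrac12 = \pr(D \geq -a) - \tfrac12 = \tfrac12 \operatorname{sign}(a) \pr(|D| \leq |a|).
\]
For $a \neq 0$, some interval of length $|a|$ has positive probability under $F$. Both variables fall into it with positive probability, and hence $\pr(|D| \leq |a|) > 0$.

$(ii)$ For $s = 0$, both probabilities equal $\mathbf{1}\{t > b\}$. For $s > 0$, let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Then $\pr(W > b) = \Phi((t-b)/s)$ is strictly increasing in $t$, and
\[
 \frac{d}{dt} \pr(|W| > b) = \frac1s \left( \varphi\Big(\frac{t-b}{s}\Big) - \varphi\Big(\frac{t+b}{s}\Big) \right) > 0
\]
for $t, b > 0$, because $|t-b| < t+b$.
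\end{proof}

\end{document}
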